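# A Tight Lower Bound for Deterministic Decomposition Methods for Monotone Variational Inequalities with Separable Structure

Claude

*Autonomous unpublished manuscript*

Ma, Ni, and Yu solve two-block monotone variational inequalities with linear coupling constraints by a prediction-correction method that uses only resolvents. We determine how much can be gained from harder subproblems or from a better correction. Let $m$ be the number of coupling constraints, and let $1/\Lambda$ be the relative accuracy, measured by a gap function. For $m\ge24$ and $\Lambda\ge2^{19}$, we prove that every deterministic method needs $\Omega(m\ln(1+\Lambda/m))$ subproblems in the worst case. Each subproblem involves one of the two operators and must be solvable for every continuous monotone operator. It is otherwise arbitrary, so variable metrics and nonlinear proximal terms are covered. The bound already holds for gradients of two convex functions coupled by $x=y$. It is attained, up to an absolute constant, by the unchanged predictor of Ma, Ni, and Yu together with a centroid correction, whose arithmetic cost is not counted.

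## 1. Introduction

The structured variational inequality (SVI) asks for a point $w\in\mathcal D$ with

$$\langle w'-w,F(w)\rangle\ge0,\quad\forall w'\in\mathcal D,\tag{1}$$

where

$$w=\begin{pmatrix}x\\y\end{pmatrix},\quad F(w)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\quad\mathcal D=\{w\in\mathcal X\times\mathcal Y\mid Ax+By=b\}.\tag{2}$$

Here $f$ and $g$ are monotone, $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $b\in\mathbb R^m$. Write $K=(A\ \ B)$ and $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$. The Lagrangian form of (1) asks for $u=(w,\lambda)\in\Omega$ with

$$\langle u'-u,\mathcal F(u)\rangle\ge0,\quad\forall u'\in\Omega,\qquad\mathcal F(u)=\begin{pmatrix}F(w)-K^T\lambda\\Kw-b\end{pmatrix}.\tag{3}$$

Decomposition methods treat $f$ and $g$ in separate subproblems. In the proximal alternating directions method (PADM) [2], these subproblems contain $A^TA$ and $B^TB$. Han [3] and Yuan and Li [4] use entropic and logarithmic-quadratic proximal terms. Ma, Ni, and Yu [1] restrict themselves to resolvents with scalar parameters. From $u^k=(x^k,y^k,\lambda^k)$ they compute the predictor $\tilde u^k$ defined by

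$$\begin{aligned}\tilde x^k&=P_{\mathcal X}\big[x^k-\tfrac1r(f(\tilde x^k)-A^T\lambda^k)\big],\\ \tilde y^k&=P_{\mathcal Y}\big[y^k-\tfrac1s(g(\tilde y^k)-B^T\lambda^k)\big],\\ \tilde\lambda^k&=\lambda^k-\beta(A\tilde x^k+B\tilde y^k-b),\end{aligned}\tag{4}$$

where $P$ denotes projection, $r>2\beta\|A^TA\|$, and $s>2\beta\|B^TB\|$. They then make an explicit correction and prove convergence.

This design raises two questions. How many additional subproblems does the restriction to resolvents cost? How many could a better correction save?

We answer both for deterministic methods, in the worst case and up to absolute constants. Suppose that $\|K\|\le\kappa$ and that (3) has a solution with $\|w^*\|\le R$ and $\|\lambda^*\|\le\rho/2$. Let $\epsilon$ be the required accuracy in the gap function (6) below, and put $\Lambda=\kappa R\rho/\epsilon$. For $m\ge24$ and $\Lambda\ge2^{19}$, with $n$ and $p$ unrestricted, the optimal number of subproblems is

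$$\Theta\Big(m\ln\Big(1+\frac\Lambda m\Big)\Big).\tag{5}$$

The lower bound permits arbitrary one-block subproblems, in the sense of Definition 1. The upper bound uses only (4), with fixed parameters. Thus the restriction to resolvents costs at most a constant factor.

Earlier lower bounds belong to two regimes. Nemirovski and Yudin [5] showed that convex minimization in $\mathbb R^m$ to high accuracy takes order $m\ln(1/\epsilon)$ calls to a local oracle. Their bound does not apply to resolvents, since one resolvent with a long step essentially minimizes a whole block. For proximal oracles, Woodworth and Srebro [6], building on Arjevani and Shamir [7], proved a bound of order $\Lambda$ for the sum of two Lipschitz convex functions, in dimension of order $\Lambda$. Ouyang and Xu [8] and Zhang, Hong, and Zhang [9] used quadratic examples for problems with linear constraints or bilinear coupling. In the constructions of [6–9] the dimension grows at least linearly with the number of calls, so they give no more than order $m$ calls in $\mathbb R^m$. We know of no earlier bound of order $m\ln\Lambda$ for proximal oracles, and of none for arbitrary subproblems. Corollary 16 extends the deterministic two-function result of [6] to every dimension $m\ge24$.

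As for upper bounds, ergodic estimates of order $\Lambda$ are standard [10], and cutting-plane methods with accuracy certificates [11] depend logarithmically on the accuracy. Our algorithm interpolates between these bounds and does not pay for $n$ or $p$.

Several ingredients are borrowed. Maxima of affine functions on shrinking scales come from [5], and orthogonal directions shared between two functions come from [6, 7]. To reuse directions, we adapt a balancing step from discrepancy theory [12, 13]. The correction is a Gaussian version of the center-of-gravity method (see [5]), and its analysis uses Šidák's inequality in the manner of Gluskin [14].

Section 2 fixes the model and collects known facts. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 states the conclusions and their limits.

## 2. Preliminaries

We first specify the problems and the methods under consideration.

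*Assumption*

- (A1) The sets $\mathcal X$ and $\mathcal Y$ are nonempty, closed, and convex. The matrix $K$ has $m$ rows, and $\|K\|\le\kappa$.
- (A2) The mappings $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^p\to\mathbb R^p$ are continuous and monotone.
- (A3) Problem (3) has a solution with $\|w^*\|\le R$ and $\|\lambda^*\|\le\rho/2$.

The error of a point $\bar w\in\mathcal X\times\mathcal Y$ is

$$\operatorname{Err}(\bar w)=\sup_{w\in\mathcal D,\ \|w\|\le R}\langle\bar w-w,F(w)\rangle+\rho\|K\bar w-b\|.\tag{6}$$

Taking $w=w^*$ shows that $\operatorname{Err}(\bar w)\ge(\rho/2)\|K\bar w-b\|$. If $F$ is the gradient of a convex function, the supremum is at most the objective error. A lower bound for (6) then applies to the penalized objective error as well.

**Definition 1.** A set $\mathcal S\subset\mathbb R^n\times\mathbb R^n$ is an *admissible subproblem* if it meets the graph of every continuous monotone mapping of $\mathbb R^n$ into itself. In a *call to $f$*, a method names such a set and receives a pair $(x,f(x))\in\mathcal S$. If $f$ is given as the gradient of a convex function, it also receives the value of that function at $x$. Calls to $g$ are defined in the same way.

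A *deterministic method* knows all the data except $f$ and $g$. It chooses the block and the subproblem of each call, and finally its output $\bar w\in\mathcal X\times\mathcal Y$, as arbitrary functions of the earlier answers. If a subproblem has several solutions, the method must work whichever is returned.

For example, the inclusion

$$0\in f(x)+\Phi(x)\tag{7}$$

is admissible whenever $\Phi$ is maximal monotone and is either strongly monotone or of bounded domain. Indeed, $f+\Phi$ is then maximal monotone and surjective [15]. This covers the evaluation of $f$ at a point, the resolvents in (4), and PADM subproblems with any positive definite proximal matrix. When $\mathcal X$ is compact, it also covers the classical alternating directions subproblem. The operator $\Phi$ may be nonlinear, and it may contain any monotone model of $g$ built from earlier answers.

*Properties.* The following three lemmas record known facts.

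**Lemma 2** (see [15]). *Let $\theta:\mathbb R^m\to\mathbb R$ be convex and let $\tau>0$. The Moreau envelope $\theta^\tau(x)=\min_z\{\theta(z)+\|x-z\|^2/(2\tau)\}$ is convex and has a Lipschitz continuous gradient. Moreover, $\zeta=\nabla\theta^\tau(x)$ if and only if $\zeta\in\partial\theta(x-\tau\zeta)$, and in that case $\theta^\tau(x)=\theta(x-\tau\zeta)+\tau\|\zeta\|^2/2$.*

**Lemma 3.** *Let $\nu$ be a centered Gaussian measure with positive definite covariance $\Sigma$.*

*(i) If $C$ is convex and $\nu(C)>0$, every closed half-space that contains the $\nu$-centroid of $C$ contains at least the fraction $1/\mathrm e$ of the measure of $C$.*

*(ii) The measure of a finite intersection of symmetric slabs is at least the product of their measures.*

*(iii) If $Z=-Z$ is measurable, then $\nu(u+Z)\ge\exp(-\frac12\langle u,\Sigma^{-1}u\rangle)\,\nu(Z)$.*

Part (i) is Grünbaum's inequality for log-concave densities [16], and part (ii) is Šidák's inequality [17]. Part (iii) follows by averaging the density at $u+z$ and $u-z$.

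For $r=s$, the matrices of [1] are

$$H=\begin{pmatrix}rI&0\\0&\beta^{-1}I\end{pmatrix},\quad Q=\begin{pmatrix}rI&K^T\\0&\beta^{-1}I\end{pmatrix},\quad M=H^{-1}Q.\tag{8}$$

We write $\langle u,v\rangle_H=\langle u,Hv\rangle$, and $\|\cdot\|_H$ for the associated norm.

**Lemma 4** (see [1, Lemma 9 and (50)]). *Let $r=s\ge\beta\kappa^2$. For any $u^k$, let $\tilde u^k$ be given by (4), and put $d=u^k-\tilde u^k$. Then*

$$\langle\tilde u^k-u,\mathcal F(\tilde u^k)\rangle\le\langle\tilde u^k-u,Qd\rangle,\quad\forall u\in\Omega,\tag{9}$$

$$\langle d,Qd\rangle\ge\tfrac12\|Md\|_H^2.\tag{10}$$

*Proof.* Inequality (9) is the sum of the variational characterizations of the three lines of (4). For $d=(d_w,d_\lambda)$, expansion gives

$$2\langle d,Qd\rangle-\|Md\|_H^2=r\|d_w\|^2+\tfrac1\beta\|d_\lambda\|^2-\tfrac1r\|K^Td_\lambda\|^2\ge0.\qquad\square$$

## 3. The Lower Bound

In this section we fix a deterministic method and construct $f$ and $g$ while answering its calls. They will be the gradients of smoothed versions of two functions $\theta_+$ and $\theta_-$, each a maximum of affine *pieces*.

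The construction keeps a center $c$ and an affine function $\ell$. At the end of each stage, every piece of $\theta_\pm$ lies above $\pm\ell$ at the point where it was created, and below $\pm\ell$ at $c$. New pieces close to $\pm\ell$ can therefore change the problem near $c$ without changing any answer.

A stage serves order $m$ calls, using orthonormal directions, and then the scale is divided by a constant. The difficulty is that later stages must reuse the same space while the old answers still constrain it.

### 3.1. Description of the Construction

**Construction 5.** Let the method make at most $N$ calls, and let $L$ be an integer with $2\le L\le m/12$.

*Phase 1 (initialization).* Take $n=p=m$, $A=I$, $B=-I$, and $b=0$. Let $\mathcal X=\mathcal Y$ be the ball of radius $5\sqrt L$ about the origin. Put

$$T=\Big\lceil\frac N{L-1}\Big\rceil,\quad\sigma_t=64^{-t},\quad G=2\sqrt L,\quad\tau=\frac{\sigma_T^2}{2G^2}.\tag{11}$$

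By adding superfluous calls, we may assume that there are exactly $T(L-1)$ calls.

Stage $t$, for $0\le t<T$, consists of the steps $k$ with $tL<k\le(t+1)L$. Its first $L-1$ steps are *call steps* and serve one call each. The sign of a call step is $\eta_k=1$ for a call to $f$ and $\eta_k=-1$ for a call to $g$. We set $\eta_k=0$ when $k$ is a multiple of $L$, including $k=0$.

Start with $c_0=0$ and $\ell_0=0$. Let

$$\mathcal B=\{q\ge1\mid\text{for some integer }a\ge1,\ 2^a\text{ divides }q\text{ and }q<aL\}.\tag{12}$$

This set has at most $\sum_{a\ge1}aL2^{-a}=2L$ elements.

*Phase 2 (preparation, for $t=0,\dots,T$).* Write $\hat c=c_{tL}$ and $\hat\ell=\ell_{tL}$. Let $V_t$ be the span of the vectors

$$c_{tL-q}-\hat c,\qquad\nabla\ell_{tL-q}-\nabla\hat\ell\qquad(q\in\mathcal B,\ q\le tL).$$

Thus $\dim V_t\le4L$. Let $\Pi_t$ be the orthogonal projection onto $V_t^\perp$. Define the heights

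$$h_t(i)=\begin{cases}0,&\text{if step }i\text{ is in stage }t,\\4\cdot2^a\sigma_{t-a},&\text{if step }i\text{ is in stage }t-a,\ a\ge1.\end{cases}\tag{13}$$

Each call step $j$ of an earlier stage $t-a$ has produced, in Phase 3, a point $z_j$, a piece $\varphi_j$, and a number $\Delta_j>0$. Associate with it the vectors

$$v_j=\frac{2^{a+1}\sigma_t}{\Delta_j}\Pi_t(z_j-\hat c),\qquad v_j'=\frac{2^{a+3}\sigma_t}{\sigma_{t-a}^2}\Pi_t(\nabla\varphi_j-\eta_j\nabla\hat\ell).\tag{14}$$

If $t=T$, go to Phase 4.

*Phase 3 (steps of stage $t$).* At step $k$, once $\eta_k$ is known, choose a unit vector $e_k$ such that

$$e_k\perp V_t,\qquad e_k\perp e_j,\ z_j-\hat c,\ \xi_j\quad(tL<j<k),\tag{15}$$

where $\xi_j$ is defined below. Require also that, for every call step $j$ of an earlier stage,

$$\Big|\sum_{i=tL+1}^k\langle v_j,e_i\rangle\Big|\le1,\qquad\Big|\sum_{i=tL+1}^k\frac{\eta_{i-1}-\eta_i}2\langle v_j',e_i\rangle\Big|\le1.\tag{16}$$

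Lemma 8 shows that this is possible. Update

$$\ell_k(x)=\ell_{k-1}(x)+\sigma_t\langle e_k,x-\hat c\rangle,\qquad c_k=c_{k-1}+2\sigma_t(\eta_{k-1}-\eta_k)e_k.\tag{17}$$

If $k=(t+1)L$, return to Phase 2 with $t+1$.

Otherwise, let $E_k$ be the largest convex function below $x\mapsto\min_{1\le i\le k}\{\|x-c_i\|+h_t(i)\}$. Put

$$\psi_k=\eta_k\ell_k+\sigma_t^2+\sigma_tE_k,\qquad\vartheta_k=\max\big(\{\psi_k\}\cup\{\varphi_j\mid j<k,\ \eta_j=\eta_k\}\big).\tag{18}$$

Since the subproblem is admissible, it contains a pair $(x,\zeta_k)$ with $\zeta_k=\nabla\vartheta_k^\tau(x)$. Return this pair and the value $\vartheta_k^\tau(x)$. Set $z_k=x-\tau\zeta_k$, so that $\zeta_k\in\partial\vartheta_k(z_k)$.

By the subdifferential formula for a maximum, $\zeta_k$ is a convex combination of subgradients of the functions in (18) that are active at $z_k$. If $\psi_k$ is active, write its subgradient in this combination as $\eta_k\nabla\ell_k+\sigma_t\xi_k$, with $\xi_k\in\partial E_k(z_k)$. If it is inactive, take any $\xi_k\in\partial E_k(z_k)$. Record

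$$\Delta_k=\sigma_t^2+\sigma_tE_k(z_k),\qquad\varphi_k(x)=\eta_k\ell_k(x)+\Delta_k+\sigma_t\langle\xi_k,x-z_k\rangle.\tag{19}$$

*Phase 4 (closing).* Let $(\bar x,\bar y)$ be the output of the method. Choose a unit vector $e$ orthogonal to $V_T$ and to $\bar x-\hat c$. Define two closing pieces, of signs $+$ and $-$, and a test point:

$$\varphi_\pm(x)=\pm\hat\ell(x)+\sigma_T\langle e,x-\hat c\rangle,\qquad c^\circ=\hat c-\sigma_Te.\tag{20}$$

Let $\theta_\pm$ be the maximum of all pieces of sign $\pm$. Set $f=\nabla\theta_+^\tau$ and $g=\nabla\theta_-^\tau$.

*Remark 6.* The function $E_k$ is nonnegative, and it is $1$-Lipschitz because it is convex and lies below a cone of slope one. Hence $\|\xi_k\|\le1$ and $\Delta_k\ge\sigma_t^2$. We also have $E_k(c_i)\le h_t(i)$ for $i\le k$, and in particular $E_k(c_k)=0$. Within a stage, $E_k$ is nonincreasing in $k$. Finally, $\varphi_k\le\psi_k$, with equality at $z_k$.

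### 3.2. Properties of the Construction

The first lemma says that, outside the subspace $V_t$, the influence of an answer decays geometrically with its age. This is the purpose of the term $E_k$: an answer far from the path of the centers receives a proportionally large margin $\Delta_k$.

**Lemma 7.** *Let $j$ be a call step of stage $t-a$, where $a\ge1$ and $t\le T$. Then $\|v_j\|$ and $\|v_j'\|$ are at most $8\cdot16^{-a}$. Moreover, $\sigma_tE_k(z_j)\le\Delta_j/8$ for every call step $k$ of stage $t$.*

*Proof.* Let $i$ be any step of an earlier stage $t-a'$. Then $0\le tL-i<a'L$. Rounding $tL-i$ down to a multiple of $2^{a'}$ gives either $0$ or an element of $\mathcal B$. Hence there is an index $i'\le tL$, with $0\le i'-i\le2^{a'}-1$, for which $c_{i'}-\hat c$ and $\nabla\ell_{i'}-\nabla\hat\ell$ lie in $V_t$. Each step after $i$ moves the center by at most $4\sigma_{t-a'}$ and the gradient of $\ell$ by at most $\sigma_{t-a'}$. Therefore

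$$\|\Pi_t(c_i-\hat c)\|\le h_t(i),\qquad\|\Pi_t(\nabla\ell_i-\nabla\hat\ell)\|\le(2^{a'}-1)\sigma_{t-a'}.\tag{21}$$

Since $\nabla\varphi_j=\eta_j\nabla\ell_j+\sigma_{t-a}\xi_j$, the second inequality gives

$$\|v_j'\|\le2^{a+3}\cdot64^{-a}\cdot2^a=8\cdot16^{-a}.$$

Now let $\chi$ be any convex $1$-Lipschitz function with $\chi(c_i)\le h_t(i)$ for $1\le i\le j$. By (13), $2^{-a}h_t(i)\le h_{t-a}(i)+4\sigma_{t-a}$ for these $i$. The convex function $2^{-a}\chi-4\sigma_{t-a}$ thus lies below every cone in the definition of $E_j$, and so it lies below $E_j$. It follows that

$$\sigma_t\chi(z_j)\le2^a\sigma_t\big(E_j(z_j)+4\sigma_{t-a}\big)\le4\cdot32^{-a}\Delta_j.\tag{22}$$

By (21), we may take $\chi(x)=\|\Pi_t(x-\hat c)\|$, which gives $\|v_j\|\le8\cdot16^{-a}$. By Remark 6, we may take $\chi=E_k$, which gives the last assertion. $\square$

There may be far more than $m$ old answers, so the new directions cannot in general be orthogonal to all the vectors (14). The next lemma shows that they can be balanced against them.

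**Lemma 8.** *At every step there is a unit vector satisfying (15) and (16).*

*Proof.* Fix a stage $t$, and index all the sums in (16) by $\alpha$. Let $S_\alpha$ be the value of a sum before step $k$. Step $k$ adds $\langle\omega_\alpha,e_k\rangle$ to it, where $\omega_\alpha$ is either $v_j$ or $\frac12(\eta_{k-1}-\eta_k)v_j'$. By Lemma 7,

$$\sum_\alpha\|\omega_\alpha\|^2\le2L\sum_{a\ge1}64\cdot256^{-a}<L.$$

We maintain by induction the conditions

$$|S_\alpha|\le1\ \text{ for all }\alpha,\qquad\sum_\alpha S_\alpha^2\le\frac{k-1-tL}4.$$

They hold at the start of the stage, and they imply that at most $L-1$ sums have $|S_\alpha|>1/2$.

Consider the vectors that satisfy (15), are orthogonal to $\sum_\alpha S_\alpha\omega_\alpha$, and are orthogonal to every $\omega_\alpha$ with $|S_\alpha|>1/2$. These are at most

$$4L+3(L-1)+1+(L-1)\le8L$$

linear conditions. They define a subspace of dimension at least $m-8L\ge4L$. Averaging over an orthonormal basis of this subspace, we find in it a unit vector $e_k$ with $\sum_\alpha\langle\omega_\alpha,e_k\rangle^2\le1/4$.

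With this choice, the sums with $|S_\alpha|>1/2$ do not change, and the others change by at most $1/2$. The sum of squares increases by at most $1/4$, because the cross term vanishes. Both conditions are preserved. $\square$

We next check that later pieces do not disturb the answers.

**Lemma 9.** *Every answer given in Phase 3 is a valid answer for the final mappings $f$ and $g$.*

*Proof.* Let $j$ be a call step of stage $t'$. We claim that every later piece $\varphi$ of sign $\eta_j$ satisfies

$$\varphi(z_j)\le\varphi_j(z_j)=\eta_j\ell_j(z_j)+\Delta_j.\tag{23}$$

If $k>j$ is in the same stage, then $\ell_k(z_j)=\ell_j(z_j)$ by (15). For a call step $k$ of the same sign, Remark 6 then gives

$$\varphi_k(z_j)\le\psi_k(z_j)\le\psi_j(z_j)=\varphi_j(z_j).$$

If $k$ is in stage $t=t'+a$ with $a\ge1$, then (14)–(17) give

$$|\ell_k(z_j)-\ell_{tL}(z_j)|=2^{-a-1}\Delta_j\Big|\sum_{i=tL+1}^k\langle v_j,e_i\rangle\Big|\le2^{-a-1}\Delta_j.$$

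Summing over the stages yields $|\ell_k(z_j)-\ell_j(z_j)|\le\Delta_j/2$. Also $\sigma_t^2\le2^{-12}\Delta_j$. If $\eta_k=\eta_j$, Lemma 7 therefore gives

$$\varphi_k(z_j)\le\psi_k(z_j)\le\eta_j\ell_j(z_j)+\big(\tfrac12+2^{-12}+\tfrac18\big)\Delta_j.$$

For the closing piece, put $a=T-t'$. Since $e\perp V_T$ and $\|v_j\|\le1$, we have $\sigma_T|\langle e,z_j-\hat c\rangle|\le2^{-a-1}\Delta_j$. This is the next term of the same geometric series, so the value of the closing piece at $z_j$ is at most $\eta_j\ell_j(z_j)+\Delta_j/2$. This proves (23).

By the choice of $\xi_j$, the maximum of the pieces of sign $\eta_j$ up to step $j$ has the value $\vartheta_j(z_j)$ and the subgradient $\zeta_j$ at $z_j$. The final function of that sign lies above this maximum, and by (23) it agrees with it at $z_j$. Hence it has the same value and the subgradient $\zeta_j$ there. By Lemma 2, its Moreau envelope has the reported value and gradient at the reported point $z_j+\tau\zeta_j$. $\square$

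**Lemma 10.** *The mappings $f$ and $g$ are bounded in norm by $G$. The point $c^\circ$ lies in $\mathcal X$, and $f(c^\circ)+g(c^\circ)=2\sigma_Te$.*

*Proof.* The directions of a stage are orthonormal. Thus $\|\nabla\ell_k\|\le\frac{64}{63}\sqrt L$ and $\|c_k\|\le\frac{256}{63}\sqrt L$. Since $L\ge2$, every piece has a gradient of norm at most $\frac{64}{63}\sqrt L+1\le G$, and $\|c^\circ\|\le5\sqrt L$. With Lemma 2, this gives the first two assertions.

Let $k=(t+1)L$ be the last step of stage $t$. For $tL\le j\le k$, (17) gives

$$\ell_k(c_k)-\ell_j(c_k)=2\sigma_t^2\sum_{i=j+1}^k(\eta_{i-1}-\eta_i)=2\sigma_t^2\eta_j.\tag{24}$$

If $j$ is a call step of this stage, then $c_k-c_j\perp\xi_j$ by (15). Consequently,

$$E_j(z_j)+\langle\xi_j,c_k-z_j\rangle\le E_j(c_j)=0.$$

Together with (19) and (24), this yields

$$\varphi_j(c_k)-\eta_j\ell_k(c_k)\le-\sigma_t^2.\tag{25}$$

We follow the left side of (25) through the later stages. Taking $j$ to be the starting index in (24) shows that the first and last affine functions of any stage agree at its last center. During stage $t+a$, the left side therefore changes by

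$$\langle\nabla\varphi_j-\eta_j\nabla\hat\ell,\ c_{(t+a+1)L}-\hat c\rangle,$$

where $\hat c$ and $\hat\ell$ belong to that stage. By (14), (15), and (17), this equals $2^{-a-1}\sigma_t^2$ times the second sum in (16). Its absolute value is at most $2^{-a-1}\sigma_t^2$. The closing move from $\hat c$ to $c^\circ$ obeys the same bound with $a=T-t$, since $\|v_j'\|\le1$. Hence, with $\hat\ell=\ell_{TL}$,

$$\varphi_j(c^\circ)-\eta_j\hat\ell(c^\circ)\le-\tfrac12\sigma_t^2\le-2\sigma_T^2.$$

On the other hand, $\varphi_\pm(c^\circ)\mp\hat\ell(c^\circ)=-\sigma_T^2$. At $c^\circ$, each closing piece thus exceeds all other pieces of its sign by at least $\sigma_T^2=2\tau G^2$. It remains maximal within distance $\tau G$ of $c^\circ$, so

$$\nabla\varphi_\pm\in\partial\theta_\pm(c^\circ-\tau\nabla\varphi_\pm).$$

Lemma 2 gives $f(c^\circ)=\nabla\varphi_+$ and $g(c^\circ)=\nabla\varphi_-$. Their sum is $2\sigma_Te$. $\square$

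These lemmas give the lower bound.

**Theorem 11.** *Let $\kappa,R,\rho>0$ and $m\ge24$, and let $L$ be an integer with $2\le L\le m/12$. For every deterministic method that makes at most $N$ calls, there are an SVI satisfying (A1)–(A3) and valid answers to the calls for which the output satisfies*

$$\operatorname{Err}(\bar w)\ge\frac{\kappa R\rho}{20L}\,2^{-12\lceil N/(L-1)\rceil}.\tag{26}$$

*In this SVI, $\mathcal X=\mathcal Y$ is a ball in $\mathbb R^m$, $A=-B$ is a multiple of the identity, $b=0$, and $f$ and $g$ are Lipschitz continuous gradients of convex functions.*

*Proof.* Consider the instance of Construction 5, with $\kappa=\sqrt2$, $R=5\sqrt{2L}$, and $\rho=2G$. Then $\kappa R\rho=40L$, and (A1) and (A2) hold. Let $x^*$ minimize $\theta_+^\tau+\theta_-^\tau$ over $\mathcal X$. The point $(x^*,x^*,-g(x^*))$ solves (3), so (A3) holds by Lemma 10.

By Lemma 9, the constructed run is a run of the method on this instance. Take $w=(c^\circ,c^\circ)$ in (6). Lemma 10 and $e\perp\bar x-\hat c$ give

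$$\operatorname{Err}(\bar w)\ge\langle\bar x-c^\circ,f(c^\circ)+g(c^\circ)\rangle+(\rho-G)\|\bar x-\bar y\|\ge2\sigma_T^2.$$

Since $\sigma_T^2=2^{-12T}$, this is (26).

Multiplying the variables, the mapping $F$, and the constraint by three positive constants produces any prescribed $\kappa$, $R$, and $\rho$. It preserves both admissibility and the ratio $\operatorname{Err}/(\kappa R\rho)$. $\square$

## 4. The Matching Algorithm

We now keep the predictor (4) and change the correction. The correction in [1] moves along the latest direction $M(u^k-\tilde u^k)$. Here all such directions are kept as cutting planes.

### 4.1. Description of the Algorithm

**Algorithm 12.** The input is an accuracy $\epsilon>0$.

*Phase 1 (initialization).* With $\Lambda=\kappa R\rho/\epsilon$, set

$$\mu=\frac{m\Lambda}{m+\Lambda},\quad r=s=\frac{\mu\epsilon}{R^2},\quad\beta=\frac r{3\kappa^2},\quad\Gamma=\Big(1+\frac\Lambda m\Big)^2.\tag{27}$$

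Let $\nu$ be the centered Gaussian measure on $\mathbb R^{n+p+m}$ with independent coordinates, of variance $\epsilon/(2r)$ for $w$ and $\Gamma\beta\epsilon/2$ for $\lambda$. Put $C_0=\mathbb R^{n+p+m}$, $u^0=0$, and $k=0$.

*Phase 2 (prediction).* Compute $\tilde u^k$ by (4), and put

$$d^k=M(u^k-\tilde u^k),\qquad\pi_k(u)=\langle\tilde u^k-u,d^k\rangle_H.$$

*Phase 3 (verification).* Let $U=\{(w,\lambda)\mid\|w\|\le R,\ \|\lambda\|\le\rho\}$. If some convex combination $\sum_{j\le k}\gamma_j\pi_j$ is at most $\epsilon$ on $U$, stop and return $\bar w=\sum_{j\le k}\gamma_j\tilde w^j$.

*Phase 4 (correction).* Set

$$C_{k+1}=\{u\in C_k\mid\langle u^k-u,d^k\rangle_H\ge0\}.$$

Let $u^{k+1}$ be the $\nu$-centroid of $C_{k+1}$. Increase $k$ and return to Phase 2.

*Remark 13.* The parameters (27) satisfy the conditions of [1], and the two resolvents can still be evaluated in parallel. Relative to the $H$-norm, the measure $\nu$ is widened only in the $m$ multiplier coordinates. This is why $n$ and $p$ do not enter the bound below.

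### 4.2. Complexity

**Theorem 14.** *Under (A1)–(A3), for all $m,n,p\ge1$, Algorithm 12 stops after at most $1+13m\ln(1+\Lambda/m)$ predictions. Its output satisfies $\operatorname{Err}(\bar w)\le\epsilon$.*

*Proof.* For $w\in\mathcal D$ and any $\lambda$, inequality (9) reads

$$\langle\tilde w^j-w,F(\tilde w^j)\rangle-\langle\lambda,K\tilde w^j-b\rangle\le\pi_j(w,\lambda).\tag{28}$$

By monotonicity, $F(\tilde w^j)$ may be replaced by $F(w)$. Averaging with the weights $\gamma_j$ and maximizing over $(w,\lambda)\in U$ with $w\in\mathcal D$ gives $\operatorname{Err}(\bar w)\le\epsilon$.

Suppose that the algorithm has not stopped after $N\ge1$ predictions. By the minimax theorem, some $u^\circ\in U$ has $\pi_k(u^\circ)>\epsilon$ for all $k<N$. In particular $d^k\ne0$. By (10),

$$\langle u^k-u^\circ,d^k\rangle_H\ge\epsilon+\tfrac12\|d^k\|_H^2\ge\sqrt{2\epsilon}\,\|d^k\|_H.$$

Therefore $C_N\supset u^\circ+Z$, where

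$$Z=\{z\mid|\langle z,d^k\rangle_H|\le\sqrt{2\epsilon}\,\|d^k\|_H\text{ for all }k<N\}.$$

This also shows that the next centroid is well defined.

Let $\nu_0$ be the centered Gaussian measure with covariance $(\epsilon/2)H^{-1}$. Under $\nu_0$, each slab defining $Z$ has a half-width of two standard deviations. Lemma 3(ii) gives $\nu_0(Z)\ge0.95^N$. The density of $\nu$ is everywhere at least $\Gamma^{-m/2}$ times that of $\nu_0$. Parts (i) and (iii) of Lemma 3 now yield

$$(1-1/\mathrm e)^N\ge\nu(C_N)\ge\exp\Big(-\frac{rR^2}\epsilon-\frac{\rho^2}{\Gamma\beta\epsilon}\Big)\,\Gamma^{-m/2}\,0.95^N.$$

Since $\Gamma=(\Lambda/\mu)^2$, the two fractions in the exponent equal $\mu$ and $3\mu$. Also $\mu\le m\ln(1+\Lambda/m)$ and $\ln\big(0.95/(1-1/\mathrm e)\big)>0.4$. Taking logarithms gives

$$0.4N\le5m\ln(1+\Lambda/m),$$

and the bound follows. $\square$

We can now compare the two bounds.

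**Theorem 15.** *Let $m\ge24$ and $\Lambda=\kappa R\rho/\epsilon\ge2^{19}$. The least number of calls with which a deterministic method guarantees $\operatorname{Err}(\bar w)\le\epsilon$ on all problems satisfying (A1)–(A3) is $\Theta(m\ln(1+\Lambda/m))$, with absolute constants. This holds both when all admissible subproblems are allowed and when only the resolvents in (4) are allowed.*

*Proof.* A prediction costs two calls, so Theorem 14 gives the upper bound.

If $N$ calls suffice, then (26) and $20\cdot2^{12}\le2^{17}$ imply

$$N\ge\frac{L-1}{12}\log_2\frac\Lambda{2^{17}L}\qquad(2\le L\le m/12).\tag{29}$$

Take $L=\lfloor L_0\rfloor$, where $L_0=\min\{m/12,\,2^{-18}\Lambda\}\ge2$. Then $L-1\ge L_0/3$, and the logarithm in (29) is at least $\max\{1,\log_2(\Lambda/m)-17\}$. Thus $N$ is at least an absolute constant times

$$\min\{m,\Lambda\}\max\{1,\ln(\Lambda/m)\}\ge\tfrac12m\ln(1+\Lambda/m).\qquad\square$$

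The same arguments settle the corresponding question in convex optimization.

**Corollary 16.** *Consider the minimization of the sum of two $G$-Lipschitz convex functions on $\mathbb R^m$ over a ball of radius $R$. Suppose that each function is accessed through values, subgradients, and proximal mappings over the ball with arbitrary parameters. If $m\ge24$ and $GR/\epsilon\ge2^{17}$, the deterministic complexity of finding an $\epsilon$-minimizer is*

$$\Theta\Big(m\ln\Big(1+\frac{GR}{m\epsilon}\Big)\Big).$$

*Proof.* Center the ball at the origin and use the constraint $x=y$. The parameters $(\kappa,R,\rho)$ become $(\sqrt2,\sqrt2R,2G)$, so $\Lambda=4GR/\epsilon$.

The functions in Theorem 11 are then $G$-Lipschitz, and each oracle access is a call in the sense of Definition 1. By convexity, the objective error of $\bar x$ is at least $\operatorname{Err}(\bar x,\bar x)$. The lower bound follows as in Theorem 15.

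For the upper bound, call the two functions $\theta_1$ and $\theta_2$. Lemma 4 and (28) hold with suitable subgradients in place of $F(\tilde w^j)$, and the count of predictions is unchanged. Using convexity in (28) gives

$$\theta_1(\bar x)+\theta_2(\bar y)+2G\|\bar x-\bar y\|\le\min_{\|x\|\le R}(\theta_1+\theta_2)(x)+\epsilon.$$

Since $\theta_2$ is $G$-Lipschitz, $\bar x$ is an $\epsilon$-minimizer. $\square$

## 5. Conclusions

For $m\ge24$ and $\Lambda\ge2^{19}$, deterministic decomposition of a two-block monotone SVI requires order $m\ln(1+\Lambda/m)$ subproblems in the worst case. The resolvent predictor of [1] reaches this order when it is combined with a centroid correction. No choice of proximal matrices, nonlinear kernels, or other admissible one-block subproblems can save more than a constant factor.

The result has three limits. The constants in the two bounds are far apart. The centroid correction is expensive, so Algorithm 12 is optimal only in its number of subproblems. The Lipschitz constants of the hard mappings $f$ and $g$ may grow with the number of calls, so the lower bound makes no claim for classes with prescribed smoothness. The construction also adapts to the calls of the method, and we do not know whether the same bound holds for randomized methods.

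## References

[1] F. Ma, M. Ni, and Z. Yu, "A new implementable prediction-correction method for monotone variational inequalities with separable structure," *Abstract and Applied Analysis*, vol. 2013, 2013.

[2] B. He, L. Liao, D. Han, and H. Yang, "A new inexact alternating directions method for monotone variational inequalities," *Mathematical Programming*, vol. 92, pp. 103–118, 2002.

[3] D. Han, "A hybrid entropic proximal decomposition method with self-adaptive strategy for solving variational inequality problems," *Computers and Mathematics with Applications*, vol. 55, pp. 101–115, 2008.

[4] X. Yuan and M. Li, "An LQP-based decomposition method for solving a class of variational inequalities," *SIAM Journal on Optimization*, vol. 21, pp. 1309–1318, 2011.

[5] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[6] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems*, vol. 29, 2016.

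[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *Advances in Neural Information Processing Systems*, vol. 28, 2015.

[8] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, vol. 185, pp. 1–35, 2021.

[9] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the saddle point problems," arXiv:1912.07481, 2019.

[10] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM Journal on Numerical Analysis*, vol. 50, pp. 700–709, 2012.

[11] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research*, vol. 35, pp. 52–78, 2010.

[12] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM Journal on Computing*, vol. 44, pp. 1573–1582, 2015.

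[13] A. Levy, H. Ramadas, and T. Rothvoss, "Deterministic discrepancy minimization via the multiplicative weight update method," *Integer Programming and Combinatorial Optimization*, pp. 380–391, 2017.

[14] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Mathematics of the USSR-Sbornik*, vol. 64, pp. 85–96, 1989.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2nd edition, 2017.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, vol. 30, pp. 307–358, 2007.

[17] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, vol. 62, pp. 626–633, 1967.
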